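\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cover}{\textsc{Private-Cover}}
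\newcommand{\elim}{\textsc{Private-Elim}}

\title{Minimax Regret under Joint Differential Privacy\\ in Episodic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of learning a tabular Markov decision process (MDP) of fixed horizon $H$ under $\eps$-joint differential privacy (JDP). With $S$ states, $A$ actions and $K$ episodes it is, up to logarithmic factors,
\[
\min\Big\{K,\ \sqrt{SAK}+S/\eps+\big(SAK\min\{K,SA/\eps\}\big)^{1/3}\Big\}.
\]
The best earlier bound had a privacy term $S^2A/\eps$. Our algorithm runs in polynomial time and is within a factor $\tO(H^4)$ of the lower bound for every horizon. The same holds for approximate JDP. A second algorithm attains the optimal power of $H$ in both terms that grow with $K$. Finally, we prove a lower bound of order $SH^2\min\{A,H\}/\eps$, up to a logarithm, so the bandit formula does not carry over unchanged to long episodes. The main tool is a private policy cover that needs only $\tO(H)$ rounds of planning, whatever the number of states.
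\end{abstract}

\section{Introduction}
In many uses of reinforcement learning (RL), such as treatment planning, tutoring and recommendation, an episode is an interaction with one person. What the agent learns from her shapes the actions given to everybody after her, and those actions can disclose her data. \emph{Joint differential privacy} (JDP) \citep{kearns} rules this out: the actions given to all other users, taken together, must be nearly independent of her responses.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
\textbf{Source} & \textbf{Regret ($\eps$-JDP)}\\ \hline
\citet{cz} & $\sqrt{SAH^4K}+S^2AH^3/\eps$\\ \hline
\citet{qw} & $\sqrt{SAH^3K}+S^2AH^3/\eps$\\ \hline
Theorem~\ref{thm:main} & $H^4\big(\sqrt{SAH^3K}+(S^2A^2H^5K/\eps)^{1/3}+SH^2/\eps\big)$\\ \hline
Theorem~\ref{thm:sharp} & $\sqrt{SAH^3K}+(S^2A^2H^5K/\eps)^{1/3}+SH^{O(1)}/\eps+(SAH)^{O(1)}$\\ \hline
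Lower bound (Section~\ref{sec:lower}) & $\sqrt{SAH^3K}+(S^2A^2H^5K/\eps)^{1/3}+SH^2\min\{A,H\}/\eps$\\ \hline
\end{tabular}
\caption{Regret over $K\ge SAH/\eps$ episodes of length $H$, with $S$ states, $A$ actions and step-dependent transitions. Constants and logarithms are omitted.}
\label{tab}
\end{table}

\citet{vietri} brought JDP to tabular RL. \citet{cz} gave a common analysis of private policy optimization and value iteration, and \citet{qw} matched the non-private leading term $\sqrt{SAH^3K}$ \citep{azar,domingues}. All three add noise to every transition count and pay $S^2AH^3/\eps$ for it. \citet{vietri} also stated a lower bound with privacy term $SAH/\eps$ and asked for the gap to be closed.

Recently, \citet{luu} showed that this lower bound fails when there are many actions. Under JDP nobody else sees a user's own action, so random exploration amplifies her privacy. \citet{luu} found the minimax regret of bandits, which contains a cube-root term, and extended the approximate-JDP rate to finitely many contexts. For MDPs that work gives a sample complexity bound with privacy term $\tO(S^4H^5/(\alpha\eps))$ at accuracy $\alpha$. The obstacle is that an agent in an MDP must learn how to reach each state, and every policy it tries along the way spends privacy. The basic question of this line of work has therefore remained open: \emph{what is the minimax regret of tabular RL under JDP?}

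\textbf{Contributions.} Table~\ref{tab} summarizes our answer.
\begin{itemize}
\item We give a polynomial-time algorithm, \elim, whose regret is optimal up to logarithms in $S$, $A$, $K$ and $\eps$ over their whole range, for both pure and approximate JDP. It loses a factor $H^4$. It rests on a new procedure, \cover, that learns to reach all states at a privacy cost linear in $S$ and polylogarithmic in $A$.
\item For pure JDP we give a second algorithm in which both terms that grow with $K$ are optimal in all five parameters.
\item We prove a lower bound that is specific to MDPs. When $A\le H/\log(2K)$ it is of order $\min\{HK,SAH^2/\eps\}$. In this range it restores the term $SAH/\eps$ of \citet{vietri} and strengthens it by a factor $H$.
\end{itemize}
We do not determine the exact power of $H$ in the term that is independent of $K$.

\textbf{Related work.} The closest work is \citet{luu}. From it we take hidden exploration at a small rate, the amplification arguments for releasing one action or all action values, the idea of separating elimination from selection, and the bandit lower bound. These build on the exponential mechanism \citep{mt} and on subsampling \citep{balle}. We also use several ideas from non-private RL: policy covers \citep{misra,pcpg}, inverse-count bonuses \citep{menard}, power-mean backups \citep{dam}, action elimination \citep{evendar}, reference values \citep{zzj} and gap-weighted designs \citep{foster}. Directional scores for private mean estimation appear in \citet{hkm}. Local privacy \citep{garcelon,richard} and function approximation \citep{hezhou} are outside our scope.

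\section{Problem formulation}

\subsection{Episodic MDPs and regret}
An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. Its transitions and its random rewards in $[0,1]$ may depend on the step. We attach the step to the state and write $x=(s,h)\in\cX_h$. The initial state is $x_1$, and
\[
d:=SH,\qquad D:=SAH.
\]
Functions of the state vanish on $\cX_{H+1}$, and $P_{x,a}F$ is the mean of $F$ at the state that follows $(x,a)$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions, and $\nu^\pi(x)$ for the probability that $\pi$ visits $x$. Policies may be mixtures of Markov policies. The regret $\cR(K)$ is $KV^*(x_1)$ minus the expected total reward of the agent in $K$ episodes. The agent knows $K$.

\subsection{Joint differential privacy}
As in \citet{vietri}, a user is a tree that gives a reward and a next state after every sequence of at most $H$ actions. Episode $k$ is played with user $k$. For regret, the users are independent and respond according to the MDP. For privacy, they are arbitrary.

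\begin{definition}[JDP]
An agent is $(\eps,\delta)$-JDP if the following holds for all $k$ and all user sequences $\mathbf u,\mathbf u'$ that differ only in user $k$. For every event $E$ determined by the actions given to the other users,
$\PP_{\mathbf u}(E)\le e^{\eps}\PP_{\mathbf u'}(E)+\delta$.
It is $\eps$-JDP if this holds with $\delta=0$.
\end{definition}

Throughout, $0<\eps\le1$. Let $\cR^*_{\eps,\delta}$ be the infimum over $(\eps,\delta)$-JDP agents of their worst-case regret. For $v\ge1$ define
\begin{equation}\label{eq:psi}
\Psi_v:=\min\Big\{K,\ \sqrt{DK}+d/\eps+\big(DK\min\{K,vd/\eps\}\big)^{1/3}\Big\}.
\end{equation}
The notation $\tO$ hides constants and powers of $L:=\lceil30\log(2DK)\rceil$, and also of $\log(8/\delta)$ when $0<\delta<1$. We write $\Lap(s)$ for an independent Laplace variable of scale $s$.

\section{Private Policy Cover and Elimination}\label{sec:main}
Inside the algorithms all rewards are divided by $H$, so values lie in $[0,1]$. Fix a probing rate $\gamma\in(0,1]$ and put
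\[
\beta:=\frac1\eps+\frac A\gamma,\qquad v:=A\ \text{ if }\delta=0,\qquad v:=\sqrt{8A\log(8/\delta)}\ \text{ if }\delta>0.
\]
The agent maintains a default policy $\widehat\pi$ and nonempty sets $\cA(x)$ of \emph{active} actions. A policy is active if it uses only active actions.

A \emph{batch} $(\mu,h)$ consists of $n$ new users. Each is independently a \emph{probe} with probability $\gamma$, and is otherwise served by $\widehat\pi$. A probe follows $\mu$ before step $h$, takes a uniformly random active action at step $h$, and then follows any fixed active policy. Her \emph{record} is the single transition $(x,a,r,x')$ at step $h$. Other users leave no record. Let $N(x)$ and $N(x,a)$ count the records of the batch. Given a function $f(r,x')\in[0,1]$ and a \emph{floor} $\ell(x)>0$, define
\[
\widehat f(x,a):=\frac{\text{sum of $f$ over the records at }(x,a)}{\max\{N(x,a),\ \gamma n\ell(x)/(2|\cA(x)|)\}}.
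\]
After a batch, the \textsc{Privatizer} makes one of the following three kinds of release, at a chosen set of states $x\in\cX_h$, and discards the records. All choices depend only on earlier releases.
\begin{itemize}
\item[(R1)] \emph{Occupancy.} Release $\frac34\big(N(x)/(\gamma n)+\Lap(4\beta/n)-7\beta L/n\big)$, clipped to $[0,1]$.
\item[(R2)] \emph{All averages.} Release $\widehat f(x,a)+\Lap\big(8(v/\eps+A/\gamma)/(n\ell(x))\big)$ for all $a\in\cA(x)$.
\item[(R3)] \emph{Gibbs samples.} Let $G_x$ be $\Lambda(x)$-Lipschitz on $[0,1]$ and $Z(x):=\sum_{a\in\cA(x)}e^{G_x(\widehat f(x,a))}$. Release $m_1(x)$ independent actions with probabilities $e^{G_x(\widehat f(x,a))}/Z(x)$. If $m_2(x)>0$, also release $\log Z(x)+\Lap(1/m_2(x))$. The integers $m_1,m_2\ge0$ must satisfy
\begin{equation}\label{eq:budget}
24\,\beta\,\Lambda(x)\,\big(m_1(x)+m_2(x)\big)\le n\ell(x).
\end{equation}
\end{itemize}

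\begin{lemma}[Properties of the \textsc{Privatizer}]\label{lem:priv}
An agent that learns only through these releases is $(\eps,\delta)$-JDP. Given the past, each of the following holds in a batch $(\mu,h)$ with probability $1-O(e^{-L})$, for each $x$ and $a$.
\begin{itemize}
\item[(i)] The output of (R1) lies in $[\nu^\mu(x)/2-11\beta L/n,\ \nu^\mu(x)]$.
\item[(ii)] Suppose $\ell(x)\le\nu^\mu(x)$ and $u:=AL/(\gamma n\ell(x))\le1/8$. If $y$ is the mean of $f$ at $(x,a)$, then $|\widehat f(x,a)-y|\le2\sqrt{yu}+2u\le3\sqrt u$.
\end{itemize}
\end{lemma}

\textbf{\cover\ procedure.} Let $C_1$ be a large universal constant, and set
\[
q:=HL,\qquad J:=4qL,\qquad w_h:=1-\frac h{2H},\qquad
\theta:=\frac{C_1}n\Big(\frac{H^2L^2}\eps+\frac{AH^4L^3}\gamma\Big).
\]
Write $\|Q(x,\cdot)\|_q:=\big(|\cA(x)|^{-1}\sum_{a\in\cA(x)}Q(x,a)^q\big)^{1/q}$. Algorithm~\ref{alg:cover} imagines that an episode stops at $x$ with a probability $b(x)$ that is inversely proportional to the coverage of $x$ so far, and that stopping at step $h$ pays $w_h$. It plans for this payoff with the maximum over actions replaced by $\|\cdot\|_q$.

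\begin{algorithm}[t]
\caption{\cover\ with batch size $n$}\label{alg:cover}
\DontPrintSemicolon
\For{$i=1,\dots,J$}{
Put $\bar\ell_i=J^{-1}\sum_{j<i}\ell_j$ and $b_i=\min\{1,\theta/\bar\ell_i\}$. Let $\mu_i$ give weight $1/J$ to each of $\pi_1,\dots,\pi_{i-1}$ and the remaining weight to any active policy\;
At $x\in\cX_h$ with $b_i(x)=1$, set $\widehat W(x)=w_h$ and make no release (R3). Below, $f=\widehat W(x')$ and $\widehat Q(x,a)=b_i(x)w_h+(1-b_i(x))\widehat f(x,a)$\;
\For{$h=H,\dots,1$}{
Run a batch $(\mu_i,h)$ with floor $\bar\ell_i$. By (R3), set $\widehat W(x)=\min\big\{w_h,\ \|\widehat Q(x,\cdot)\|_q\,e^{\Lap(1/(12HL))/q}\big\}$\label{ln:back}\;
}
\For{$h=1,\dots,H$}{
Run a batch $(\pi_i,h)$ and obtain $\ell_i$ on $\cX_h$ by (R1)\;
Run a batch $(\frac12\mu_i+\frac12\pi_i,h)$ with floor $\ell=(\bar\ell_i+\ell_i)/2$. By (R3), draw $m(x)=\lfloor n\ell(x)\widehat W(x)/(48\beta q)\rfloor$ actions from $\widehat p(a|x)\propto\max\{\widehat Q(x,a),\widehat W(x)/2\}^{q-1}$\label{ln:forward}\;
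Let $\pi_i(\cdot|x)$ be their empirical distribution, or any active action if none was drawn\;
}
}
\Return $\mu=\mu_{J+1}$, $\ell=\bar\ell_{J+1}$, $b=b_{J+1}$\;
\end{algorithm}

Let $U_b(x)$ be the largest probability of stopping, starting from $x$:
\[
U_b(x)=b(x)+(1-b(x))\max_{a\in\cA(x)}P_{x,a}U_b.
\]

\begin{lemma}[Guarantee of \cover]\label{lem:cover}
With probability $1-O(DKe^{-L})$, the output of Algorithm~\ref{alg:cover} satisfies $\ell\le\nu^\mu$ and $U_b(x_1)\le2200\,d\theta L$.
\end{lemma}

\textbf{\elim\ algorithm.} Each phase of Algorithm~\ref{alg:elim} builds a cover, removes actions and selects a new default policy. Removing actions makes later probes cheap, but it needs the costly release (R2). Selection needs only (R3), so the default policy is more accurate than the elimination test. Write $\clip_h$ for clipping to $[0,(H-h+1)/H]$. For $s\ge1$, let $e_s(x):=1$ if $b(x)=1$, and otherwise
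\[
e_s(x):=3\sqrt{\frac{AL}{\gamma n\ell(x)}}+\frac{200L\,(s/\eps+A/\gamma)}{n\ell(x)}.
\]

\begin{algorithm}[t]
\caption{\elim\ (stopped after $K$ episodes)}\label{alg:elim}
\DontPrintSemicolon
Make all actions active and choose $\widehat\pi$ arbitrarily\;
\For{$n=1,2,4,\dots$}{
Obtain $(\mu,\ell,b)$ from \cover. The batches below are $(\mu,h)$ with floor $\ell$\;
At states with $b(x)=1$, make no release, and take $\overline Q=\clip_h(1)$, $\underline Q=\widehat V=0$ and any active action for $\pi'$\;
\For{$h=H,\dots,1$}{
Apply (R2) to one batch with $f=r+\overline V(x')$, and set $\overline Q=\clip_h(\text{output}+e_v)$\;
Apply (R2) to another with $f=r+\underline V(x')$, and set $\underline Q=\clip_h(\text{output}-e_v)$\;
Let $\overline V(x)$ and $\underline V(x)$ be the maxima of $\overline Q(x,\cdot)$ and $\underline Q(x,\cdot)$ over $\cA(x)$\;
}
Remove $a$ from $\cA(x)$ if $\overline Q(x,a)<\min\{\underline V(x),\overline V(x)\}$\;
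\For{$h=H,\dots,1$}{
Apply (R3) to a batch with $f=r+\widehat V(x')$, $G_x(y)=\Lambda(x)y$, $\Lambda(x)=n\ell(x)/(48\beta)$ and $m_1=m_2=1$. Let $\pi'(x)$ be the sampled action and $\widehat V(x)=\clip_h\big((\log Z(x)+\Lap(1))/\Lambda(x)\big)$\;
}
Set $\widehat\pi=\pi'$\;
}
\end{algorithm}

\begin{theorem}[Regret bound of \elim]\label{thm:main}
For every $\gamma\le1/H$, \elim\ is $(\eps,\delta)$-JDP, uses polynomially many arithmetic and sampling operations, and satisfies
\begin{equation}\label{eq:main}
\cR(K)=H\cdot\tO\Big(H^3\sqrt{DK/\gamma}+H^4d/\eps+\gamma\min\{K,H^5vd/\eps\}\Big).
\end{equation}
With $M:=\min\{K,vd/\eps\}$ and $\gamma=H^{-1}\min\{1,(DK/M^2)^{1/3}\}$, this gives $\cR(K)=\tO(H^5\Psi_v)$.
\end{theorem}

\begin{remark}[Cost of privacy]
Since $(D^2K/\eps)^{1/3}\le\sqrt{DK}+D/\eps$, for fixed $H$ the theorem improves the additive cost $S^2A/\eps$ to $SA/\eps$. When $K\ll SA/\eps^2$ it is smaller still, by a factor of up to $A$.
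\end{remark}

\textit{Proof sketch.} The main step is Lemma~\ref{lem:cover}. Planning separately for each target would release $d$ policies with $d$ actions each, and greedy optimism may also need $d$ rounds. The power mean instead spreads one policy over many targets. By H\"older's inequality, if this policy mostly reaches states whose coverage doubles, then the $q$-th power of the value at $x_1$ halves. A logarithmic potential shows that this happens in at least half of the rounds, until the value is $\tO(d\theta)$. So $\tO(H)$ rounds suffice.

The policy itself is too expensive to release, so we release samples from it. The number of samples needed at $x$ is proportional to the visit probability times the value of $x$. By \eqref{eq:budget}, the number that privacy allows has the same form.
\qed

\section{The Horizon Revisited}\label{sec:sharp}
\elim\ uses one transition per probe and ignores variances, and both choices cost powers of $H$. These losses can be confined to terms that do not grow with $K$.

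\begin{theorem}[Optimal leading terms]\label{thm:sharp}
There are a universal constant $c$ and an $\eps$-JDP agent such that
\[
\cR(K)=\tO\Big(\sqrt{SAH^3K}+\big(S^2A^2H^5K/\eps\big)^{1/3}+SH^{18}/\eps+(SAH)^c\Big).
\]
\end{theorem}

\begin{remark}[Limitations]
We have not optimized the last two terms, and $c$ is large. We do not claim that this agent runs in polynomial time.
\end{remark}

\textit{Proof sketch.} We run \elim\ for a fraction $H^{-O(1)}$ of the episodes and then freeze its actions at rarely visited states. At all other states the values are by then so accurate that errors in the transition model have only a second-order effect. What remains is a linear problem over a known polytope, and a log-barrier design explores it with whole trajectories. A trajectory contributes a vector whose $\ell_1$ norm can be large. However, its inner product with any fixed sign vector is nearly a martingale of total variance $O(1)$. Clipping these inner products lets us release all coordinates with noise that is free of $H$.
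\qed

\section{Lower bounds and minimax guarantees}\label{sec:lower}
In this section $S,H\ge4$, and $c>0$ denotes universal constants.

\subsection{Lower bounds}
The first bound places $\Omega(SH)$ independent copies of the bandit problem of \citet{luu} inside one MDP.

\begin{theorem}[Lower bound from bandits]\label{thm:low1}
We have $\cR^*_{\eps,0}\ge cH\Psi_A$. If $0<\delta\le1/(100K)$, then $\cR^*_{\eps,\delta}\ge cH\Psi_{\sqrt A}$.
\end{theorem}

In that construction each user faces a single decision. When she faces many, hiding her actions helps less.

\begin{theorem}[Lower bound for long episodes]\label{thm:low2}
\[
\cR^*_{\eps,0}\ \ge\ c\min\Big\{HK,\ \frac{SH^2}{\eps}\min\Big\{A,\frac H{\log(2K)}\Big\}\Big\}.
\]
\end{theorem}

\textit{Proof sketch.} Each state has one secret safe action, and the others fail with probability about $1/H$. An ignorant agent plays only about $H/A$ safe actions in an episode. Making those fail too hides the whole secret, and alters only a fraction of about $1/A$ of the users. A packing argument \citep{ht} then limits how much of the secret the actions can reveal. An agent could guess part of the secret and build on it, so the alteration has to adapt to what has been revealed.
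\qed

\subsection{Minimax regret}
Combining Theorem~\ref{thm:low1} with Theorems~\ref{thm:main} and~\ref{thm:sharp} gives our main result.

\begin{corollary}[Minimax regret under JDP]\label{cor}
For all $S,H\ge4$, $A\ge2$, $K\ge1$, $0<\eps\le1$ and $0<\delta\le1/(100K)$,
\[
cH\Psi_A\le\cR^*_{\eps,0}\le\tO(H^5\Psi_A),\qquad
cH\Psi_{\sqrt A}\le\cR^*_{\eps,\delta}\le\tO(H^5\Psi_{\sqrt A}).
\]
Moreover, there is a universal $C$ such that, if $K\ge(SAH)^C+SH^C/(A\eps)^2$, then
\[
\cR^*_{\eps,0}=\widetilde\Theta\Big(\sqrt{SAH^3K}+\big(S^2A^2H^5K/\eps\big)^{1/3}\Big).
\]
\end{corollary}

For the last claim, the condition on $K$ implies $K\ge D/\eps$ by the AM--GM inequality. It also makes the last two terms of Theorem~\ref{thm:sharp} no larger than the first two.

\begin{remark}[When privacy is free]
Fix $H$ and let $K\gg SA$. Up to logarithms, pure JDP leaves the regret unchanged if and only if $K\gtrsim SA/\eps^2$. Earlier upper bounds required $K\gtrsim S^3A/\eps^2$.
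\end{remark}

\section{Conclusions}
We determined how the minimax regret of jointly private tabular RL depends on the numbers of states, actions and episodes and on the privacy level. Under pure JDP and for large $K$, we also determined its dependence on the horizon. The power of $H$ in the remaining term is open: our lower bound has $SH^2\min\{A,H\}/\eps$, while \elim\ pays $SH^6/\eps$. In particular, the bound of \citet{qw} can still be smaller than ours when $H$ is large relative to $S$ and $A$. It would also be useful to obtain Theorem~\ref{thm:sharp} efficiently and with a small burn-in.

\appendix
\begin{center}{\huge Appendix}\end{center}

In Appendices~\ref{app:main} and~\ref{app:sharp}, rewards, values and regret are divided by $H$. The proofs use $O(DK)$ accuracy events, each of which fails with probability $O(e^{-L})$. Their failure adds $O(1)$ to the regret, so we assume that they all hold. The privacy proofs do not use these events.

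\section{Proofs for Section~\ref{sec:main}}\label{app:main}
We start with a privacy criterion that Appendix~\ref{app:sharp} will also need. Consider an agent that serves users in batches of predetermined sizes. Each user has her own independent coins. Her actions and her possibly empty record are functions of her coins, her tree and the earlier releases. After a batch, the agent draws a release from a positive density that depends only on the records and the earlier releases. It then discards the records.

Fix a user, the earlier releases and the other records of her batch. Let $p_z$ be the density of the release when her record is $z$. With $\E_u$ the expectation over her coins when her tree is $u$, put
\[
\lambda(o,z):=\Big|\log\frac{p_z(o)}{p_\emptyset(o)}\Big|,\qquad R_u(o):=\frac{\E_u\,p_z(o)}{p_\emptyset(o)}.
\]

\begin{lemma}\label{lem:hidden}
Suppose that, however these are fixed, $\lambda\le1$ and one of the following holds:
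\begin{itemize}
\item[(a)] $\E_u\lambda(o,z)\le\eps/4$ for all $u$ and $o$;
\item[(b)] for all $u$, the event $|R_u-1|>\eps/4$ has $p_\emptyset$-probability at most $\delta/4$.
\end{itemize}
Then the agent is $(\eps,\delta)$-JDP.
\end{lemma}
\begin{proof}
Condition on the coins of all other users and on the earlier releases. Their law does not depend on the user's tree, and they determine the other records of her batch. The actions of the other users are then a randomized function of the release of this batch, and that function does not depend on her tree. So it suffices to compare the densities $R_up_\emptyset$ and $R_{u'}p_\emptyset$.

In case (a), the bounds $-|t|\le e^t-1\le2|t|$ for $|t|\le1$ give $R_u\in[1-\eps/4,1+\eps/2]$. Hence $R_u/R_{u'}\le e^\eps$. In case (b), use $R_u\le e$. For any event $E$,
\[
\PP_u(E)\le(1+\eps/4)\PP_\emptyset(E)+e\delta/4,\qquad \PP_{u'}(E)\ge(1-\eps/4)\big(\PP_\emptyset(E)-\delta/4\big).
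\]
Together these give $\PP_u(E)\le e^\eps\PP_{u'}(E)+\delta$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $p(a)=e^{g(a)}/Z$ be a probability vector. Change one score $g(a)$ by at most $\kappa\le1$. Then $\log Z$ changes by at most $2\kappa p(a)$, and each $\log p(a')$ by at most $\kappa(\mathbb I\{a'=a\}+2p(a))$.
\end{lemma}
\begin{proof}
A change by $t$ adds $\log(1+p(a)(e^t-1))$ to $\log Z$. This is at most $2\kappa p(a)$, and at least $tp(a)$ by concavity of the logarithm. The second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
The averaging over actions in this proof follows \citet[Lemmas 5 and 6]{luu}. We verify Lemma~\ref{lem:hidden} for the releases before any clipping. For (R1), a record gives $\lambda\le1/(4\gamma\beta)\le1$. It exists with probability $\gamma$, so (a) holds.

A record at $(x,a)$ changes only the entry $\widehat f(x,a)$. It raises the numerator and the denominator by at most one each, and $\widehat f\in[0,1]$. So the change is at most $2|\cA(x)|/(\gamma n\ell(x))$.

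For (R3), apply Lemma~\ref{lem:gibbs} with $\kappa=2\Lambda(x)|\cA(x)|/(\gamma n\ell(x))$. For fixed $o$ and $x$, it bounds $\lambda$ by a function of the record's action. By \eqref{eq:budget}, the sum of this function over $\cA(x)$ is at most
\[
3(m_1+m_2)\kappa\le|\cA(x)|/(4\gamma\beta)\le1.
\]
The action is uniform given the history up to $x$, whatever the tree. Hence $\E_u\lambda\le1/(4\beta)\le\eps/4$.

For (R2), a record at $x$ gives $\lambda\le\lambda_x:=\min\{1/4,\ |\cA(x)|\eps/(4\gamma v)\}$. If $v=A$, this yields (a). If $\delta>0$, fix the history of a probe up to $x$, and let $\psi_a(o)$ be the likelihood ratio when she takes action $a$. Under $p_\emptyset$ the $\psi_a$ are independent, have mean one and satisfy $|\psi_a-1|\le2\lambda_x$. By Hoeffding's lemma, $\gamma|\cA(x)|^{-1}\sum_a(\psi_a-1)$ is sub-Gaussian with variance proxy $A\eps^2/(4v^2)$. Now $R_u-1$ is the average of these variables over histories, so by Jensen's inequality it has the same proxy. Therefore $\PP_\emptyset(|R_u-1|>\eps/4)\le2e^{-v^2/(8A)}=\delta/4$, which is (b).

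For (i), write $\nu=\nu^\mu(x)$. By Bernstein's inequality and the Laplace tail, $N(x)/(\gamma n)+\Lap(4\beta/n)$ differs from $\nu$ by at most
\[
\sqrt{2\nu L/(\gamma n)}+L/(\gamma n)+4\beta L/n\le\nu/3+7\beta L/n.
\]
For (ii), the Chernoff bound gives $N(x,a)\ge\gamma n\ell(x)/(2|\cA(x)|)$, so $\widehat f$ is the ordinary average and $L/N(x,a)\le2u$. Given the count, the samples are i.i.d.\ with variance at most $y$. Bernstein's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first check \eqref{eq:budget}, which must hold for all outcomes. Line~\ref{ln:back} uses the score $q\log\widehat Q$, with $\Lambda=2q/b_i(x)$, $m_1=0$, $m_2=12HL$ and floor $\theta/b_i(x)$. The condition reads $n\theta\ge576\beta qHL$, which holds. Line~\ref{ln:forward} has $\Lambda=2q/\widehat W(x)$ and $m_2=0$, and $m(x)$ is chosen to satisfy the condition.

Write $\nu_i=\nu^{\pi_i}$. Lemma~\ref{lem:priv}(i) gives
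\begin{equation}\label{eq:occ}
\ell_i\le\nu_i\le2\ell_i+\theta.
\end{equation}
So every floor is at most the corresponding visit probability. In particular $\bar\ell_{J+1}\le\nu^\mu$.

Define the exact soft values by
\[
W_i(x):=\big\|\,b_i(x)w_h+(1-b_i(x))P_{x,\cdot}W_i\,\big\|_q,\qquad x\in\cX_h.
\]
Backward induction gives $b_i(x)/2\le W_i(x)\le w_h$. Since $b_{i+1}\le b_i$, it also gives $W_{i+1}\le W_i$. The power mean is at least $A^{-1/q}$ times the maximum, so $U_{b_i}\le2A^{H/q}W_i\le4W_i$. In Steps 1--3 we fix a round $i$ and write $b=b_i$ and $U=U_{b_i}$.

\textbf{Step 1: relative accuracy.} Let $\eta:=1/(12qH)$ and $Q(x,a):=b(x)w_h+(1-b(x))P_{x,a}\widehat W$. In lines~\ref{ln:back} and~\ref{ln:forward} the floor is at least $\theta/(2b(x))$. By the choice of $\theta$, we then have $u\le\eta^2b(x)/6$ in Lemma~\ref{lem:priv}(ii). Since $2\sqrt{yu}+2u\le\eta y+3u/\eta$, both lines satisfy $|\widehat Q-Q|\le\eta Q$.

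The Laplace variable in line~\ref{ln:back} is at most $q\eta$ in absolute value, and $\|Q(x,\cdot)\|_q\le w_h$. This gives the first bound below, and backward induction gives the second:
\begin{equation}\label{eq:rel}
\Big|\log\frac{\widehat W(x)}{\|Q(x,\cdot)\|_q}\Big|\le3\eta,\qquad
\Big|\log\frac{\widehat W(x)}{W_i(x)}\Big|\le3\eta H=\frac1{4q}.
\end{equation}
Define weights that are determined before the forward pass:
\[
g(a|x):=\frac{e^{-1/H}}{|\cA(x)|}\Big(\frac{Q(x,a)}{\widehat W(x)}\Big)^{q-1}.
\]
The average of $Q^{q-1}$ is at most $\|Q\|_q^{q-1}$, so $\sum_ag(a|x)\le1$ by \eqref{eq:rel}. In line~\ref{ln:forward}, the weight of $a$ is at least $e^{-2\eta q}Q(x,a)^{q-1}$, and the average weight is at most $(e^{4\eta q}+2^{1-q})\widehat W(x)^{q-1}$. As $6\eta q+2^{1-q}\le1/H$, we obtain
\begin{equation}\label{eq:dom}
\widehat p(a|x)\ge g(a|x)\qquad\text{whenever }b(x)<1.
\end{equation}

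\textbf{Step 2: the sampled policy reaches what $g$ reaches.} For $y\in\cX_t$, define $\phi_y(x):=b(y)\mathbb I\{x=y\}$ on $\cX_t$. On later layers let $\phi_y=0$, and on earlier layers let
\[
\phi_y(x):=(1-b(x))\sum\nolimits_ag(a|x)P_{x,a}\phi_y.
\]
By induction, $\sum_y\phi_y\le U$. We claim that, with probability $1-e^{-L}$,
\begin{equation}\label{eq:reach}
\phi_y(x_1)\le2\nu_i(y)b(y)+2\theta.
\end{equation}
Let $M_h:=\sum_{x\in\cX_h}\nu_i(x)\phi_y(x)$, so that $M_1=\phi_y(x_1)$ and $M_t=\nu_i(y)b(y)$. For $h<t$,
\[
M_{h+1}\ge\sum_{x\in\cX_h:\,b(x)<1}\ \sum_{\text{samples $a$ at $x$}}\frac{\nu_i(x)(1-b(x))P_{x,a}\phi_y}{m(x)}.
\]
Condition on everything before these samples are drawn. The summands are independent, and by \eqref{eq:dom} their means add up to at least $M_h$.

We next bound each summand. The floor in line~\ref{ln:forward} satisfies $\ell(x)\widehat W(x)\ge\theta/8$. So $m(x)\ge1$, and hence $m(x)\ge n\ell(x)\widehat W(x)/(96\beta q)$. Also $\nu_i(x)\le4\ell(x)$, by \eqref{eq:occ} and $\bar\ell_i(x)>\theta$. Finally, $(1-b(x))P_{x,a}\phi_y\le U(x)\le8\widehat W(x)$. Each summand therefore lies in $[0,\tau]$, where $\tau:=3072\beta q/n$.

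For $X\in[0,\tau]$ and $0\le s\le1/(H\tau)$ we have $\E e^{-sX}\le\exp(-s(1-\frac1{2H})\E X)$. Apply this from layer $t-1$ back to layer $1$. At each layer, keep the indicator of the accuracy events that precede its samples. If $\mathcal G$ is the intersection of these events, we get
\[
\E\big[\mathbb I_{\mathcal G}\,e^{-M_t/(H\tau)}\ \big|\ \text{history before the forward pass}\big]\le e^{-M_1/(2H\tau)}.
\]
Markov's inequality gives $M_t\ge M_1/2-H\tau L$ on $\mathcal G$, except with probability $e^{-L}$. Since $H\tau L\le\theta$, this proves \eqref{eq:reach}.

\textbf{Step 3: one round of progress.} Let $\mathcal N:=\{y:b_{i+1}(y)>b(y)/2\}$. Put $\kappa=1$ on $\mathcal N$ and $\kappa=1-\frac1{4H}$ elsewhere. Because $P_{x,a}W_{i+1}\le(1-\frac1{2H})w_h$,
\[
b_{i+1}(x)w_h+(1-b_{i+1}(x))P_{x,a}W_{i+1}\le b(x)w_h\kappa(x)+(1-b(x))P_{x,a}W_{i+1}.
\]
Define $F(x,a):=b(x)w_h\kappa(x)^q+(1-b(x))P_{x,a}F$ and $F(x):=e^{1/H}\sum_ag(a|x)F(x,a)$. We claim that $W_{i+1}^q\le\widehat W^{q-1}F$. Suppose this holds on the next layer. By H\"older's inequality, the right side of the last display is then at most $Q(x,a)^{1-1/q}F(x,a)^{1/q}$. Raising to the power $q$ and averaging over $a$ proves the claim at $x$.

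Unrolling $F$, and using $\kappa^q\le e^{-L/4}$ outside $\mathcal N$, we have
\[
F(x_1)\le e\sum_y\kappa(y)^q\phi_y(x_1)\le e\sum_{y\in\mathcal N}\phi_y(x_1)+4e^{1-L/4}W_i(x_1).
\]
For $y\in\mathcal N$, \eqref{eq:occ} and \eqref{eq:reach} give $\phi_y(x_1)\le8\ell_i(y)b_{i+1}(y)+6\theta$. Let $\Sigma_i:=\sum_y\ell_i(y)b_{i+1}(y)$. With \eqref{eq:rel} we conclude that
\begin{equation}\label{eq:progress}
W_{i+1}(x_1)^q\le W_i(x_1)^{q-1}\big(28\Sigma_i+21d\theta+W_i(x_1)/4\big).
\end{equation}

\textbf{Step 4: counting rounds.} We have $b_{i+1}\le2\theta/(\theta+\bar\ell_{i+1})$ and $\theta\ge1/K$. So, for each $y$,
\[
\sum_{i=1}^J\ell_i(y)b_{i+1}(y)\le2J\theta\sum_{i=1}^J\frac{\bar\ell_{i+1}(y)-\bar\ell_i(y)}{\theta+\bar\ell_{i+1}(y)}\le2J\theta\log(1+1/\theta)\le2J\theta L.
\]
Hence $\Sigma_i\le4d\theta L$ in at least $J/2=2qL$ rounds. Suppose that $W_{J+1}(x_1)>532\,d\theta L$. The same then holds for every $W_i(x_1)$, and by \eqref{eq:progress} each of these rounds halves $W_i(x_1)^q$. This gives $W_{J+1}(x_1)\le4^{-L}\le\theta$, a contradiction. The lemma follows from $U_{b_{J+1}}\le4W_{J+1}$.
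\end{proof}

We now analyze one phase of \elim. Let $U=U_b$ for its cover, and define
\[
\omega_s(x):=\min\Big\{1,\ e_s(x)+\max_aP_{x,a}\omega_s\Big\}.
\]
The maxima in $U$ and $\omega_s$ range over the actions that are active at the start of the phase. Under any policy that uses only these actions, $U(x_h)$ and $\omega_s(x_h)$ are supermartingales.

\begin{lemma}\label{lem:phase}
For $\alpha>0$ and $s\ge1$, put $\Gamma:=2+\frac{3HAL}{\alpha\gamma n\theta}+\frac{200Ls}{\eps n\theta}$. Then $\omega_s\le\alpha+2\Gamma U$ at every state, and
\begin{equation}\label{eq:omega}
\omega_s(x_1)=\tO\Big(H^2\sqrt{\frac D{\gamma n}}+\frac{H^2sd}{\eps n}\Big).
\end{equation}
At the end of the phase all optimal actions are active. Moreover, for all $x$ and all active $a$,
\[
0\le V^*(x)-\underline V(x)\le4\omega_v(x),\quad V^*(x)-Q^*(x,a)\le8\omega_v(x),\quad V^*(x)-V^{\widehat\pi}(x)\le2\omega_1(x).
\]
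\end{lemma}
\begin{proof}
If $b(x)<1$, then $1/\ell(x)=b(x)/\theta$. The AM--GM inequality and $n\theta\ge200LA/\gamma$ therefore give $e_s\le\alpha/H+\Gamma b$ at every state. We show by backward induction that $\omega_s\le\alpha(H-h+1)/H+2\Gamma U$ on $\cX_h$. Let $y=\max_aP_{x,a}U$. If $y>1/2$, then $2\Gamma U(x)\ge1$. Otherwise $\Gamma b+2\Gamma y\le2\Gamma(b+(1-b)y)=2\Gamma U(x)$. This completes the induction.

Taking $\alpha=\sqrt{HD/(\gamma n)}$ and applying Lemma~\ref{lem:cover}, we get
\[
\omega_s(x_1)=\tO\Big(\sqrt{\frac{HD}{\gamma n}}+\frac{H^4D}{\gamma n}+\frac{H^2sd}{\eps n}\Big).
\]
Since $\omega_s\le1$ and $\min\{1,t\}\le\sqrt t$, this implies \eqref{eq:omega}.

Assume that all optimal actions are active at the start of the phase. Each output of (R2) is within $e_v(x)$ of the true mean of $f$. Backward induction gives $\underline Q\le Q^*\le\overline Q$ on active pairs, and
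\[
\overline Q(x,a)-\underline Q(x,a)\le\min\{1,\ 4e_v(x)+P_{x,a}(\overline V-\underline V)\}\le4\omega_v(x).
\]
So $\underline V\le V^*\le\overline V\le\underline V+4\omega_v$, and no optimal action is removed. A surviving action has $\overline Q(x,a)\ge\underline V(x)$, which gives $V^*(x)-Q^*(x,a)\le8\omega_v(x)$.

In the selection step, $\log Z+\Lap(1)$ is within $2L$ of the largest score. The score of the sampled action is also within $2L$ of the largest. Write $Q(x,a)$ for the mean of $r+\widehat V(x')$. Lemma~\ref{lem:priv}(ii) then gives
\[
\max_{a\in\cA(x)}Q(x,a)-e_1(x)\le\widehat V(x)\le Q(x,\pi'(x))+e_1(x).
\]
Clipping preserves both inequalities, and they are trivial if $b(x)=1$. By backward induction, $V^*-\widehat V\le\omega_1$ and $\widehat V-V^{\pi'}\le\omega_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy follows from Lemma~\ref{lem:priv}, and the running time is clear from the description.

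The suboptimality of a policy is the expected sum of $V^*-Q^*$ along its trajectory. So after a phase, every active policy has suboptimality at most $\min\{1,8H\omega_v(x_1)\}$. The default policy has suboptimality at most $2\omega_1(x_1)$.

A phase has $J':=3H(J+1)=\tO(H^2)$ batches, so the first phase costs at most $J'$. A later phase has $J'n\le2K$, because the previous phase was completed. Its regret is at most
\[
J'n\big(2\omega_1(x_1)+\gamma\min\{1,8H\omega_v(x_1)\}\big),
\]
where $\omega_1$ and $\omega_v$ belong to the previous phase. By \eqref{eq:omega} and $\gamma H\le1$, this is
\[
\tO\big(H^3\sqrt{DK/\gamma}+H^4d/\eps+\gamma\min\{K,H^5vd/\eps\}\big).
\]
There are $O(L)$ phases, which proves \eqref{eq:main}. For $\gamma_0=\min\{1,(DK/M^2)^{1/3}\}$ we have $\sqrt{DK/\gamma_0}+\gamma_0M\le\sqrt{DK}+2(DKM)^{1/3}$. Together with the trivial bound $K$, this proves the last claim.
\end{proof}

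\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\poly$ denote any factor bounded by $(2DL)^{c_0}$, where the universal constant $c_0$ is large enough for the finitely many uses below. We may assume $\poly\le K^{0.01}$, since otherwise $K=\tO(D^{100c_0})$.

If $\eps<K^{-0.51}$, Theorem~\ref{thm:main} already gives regret $\tO(H^4d/\eps)$. If $\eps>K^{-0.49}$, we run the agent at privacy level $K^{-0.49}$, where the terms that involve $\eps$ are $O(\sqrt{DK})$. So assume $K^{-0.51}\le\eps\le K^{-0.49}$. Let $\gamma$ be $(\eps^2K/D)^{1/3}$ clipped to $[1/A,1]$. Then
\[
R:=\sqrt{DK/\gamma}+\gamma D/\eps=O\big(\sqrt{DK}+(D^2K/\eps)^{1/3}+d/\eps\big).
\]
It suffices to achieve regret $\tO(R+H^{16}d/\eps)$. Every batch below will satisfy Lemma~\ref{lem:hidden}(a), so the agent is $\eps$-JDP.

\textbf{Stage 1: freezing rare states.} Run \elim\ with rate $\gamma/H^5$, for as many complete phases as fit in $K/(2H^{11})$ episodes. By \eqref{eq:main} this costs $\tO(R+H^4d/\eps)$. Take $\mu,\ell,b,\theta,U,\omega_s$ and $\underline V$ from the last phase, and call its selected policy $\pi_0$. That phase has batch size $\widetilde\Omega(K/H^{13})$, so
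\[
\theta=\tO\big(H^{15}/(\eps K)\big)+\poly/K,\qquad\omega_A(x_1)\le\poly\cdot K^{-0.49}.
\]
Let $\cY:=\{x_1\}\cup\{x:\ell(x)\ge K^{-0.02}\}$. The \emph{contracted MDP} has decision states $\cY$, with their active actions, and follows $\pi_0$ elsewhere.

We bound the loss from this restriction. Outside $\cY$ we have $U\ge b\ge\theta K^{0.02}$. By Lemma~\ref{lem:cover}, an active policy therefore makes at most $\poly\cdot K^{-0.02}$ visits outside $\cY$ in expectation. Consider the policy that acts optimally on $\cY$ and follows $\pi_0$ elsewhere. By Lemma~\ref{lem:phase} with $s=1$ and $\alpha=K^{-0.49}$, its suboptimality is at most
\begin{equation}\label{eq:freeze}
2\sum_h\E\big[\mathbb I\{x_h\notin\cY\}\big(\alpha+2\Gamma U(x_h)\big)\big]\le\poly\cdot K^{-0.51}+\tO(Hd\theta).
\end{equation}
Over $K$ episodes this costs $\tO(\sqrt K+H^{16}d/\eps)$.

Suppose action $a$ is taken at $y\in\cY$, and let $y'$ be the next state in $\cY\cup\cX_{H+1}$. Define
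\[
\zeta:=(\text{reward collected from $y$ until $y'$})+\underline V(y')-\underline V(y).
\]
This lies in $[-1,1]$ for every tree. Let $\rho(y,a):=\E\zeta$ and $\sigma^2(y,a):=\E\zeta^2$. From now on $\nu^\pi(y,a)$ denotes state-action occupancy in the contracted MDP. By telescoping, $V^\pi(x_1)=\underline V(x_1)+\ip{\nu^\pi}\rho$.

The cover $\mu$ reaches each $y\in\cY$ with probability at least $K^{-0.02}$. The supermartingale property thus gives $\omega_A(y)\le K^{0.02}\omega_A(x_1)$. If $\underline V$ were replaced by $V^*$, the mean of $\zeta$ would be minus an expected sum of gaps $V^*-Q^*$. So Lemma~\ref{lem:phase} yields
\begin{equation}\label{eq:small}
|\rho(y,a)|\le16H\omega_A(y)\le B:=K^{-0.46}.
\end{equation}
Along a trajectory, the differences $\zeta_j-\rho_j$ at successive decision states are martingale differences. Every tail sum of them lies in $[-2,2]$, by telescoping and $HB\le1$. Hence, from any stopping time and under any policy,
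\begin{equation}\label{eq:var}
\text{the conditional expectation of the sum of the remaining }(\zeta_j-\rho_j)^2\text{ is at most }4.
\end{equation}

\textbf{Stage 2: a crude model.} Serve $\lceil K^{0.9}\rceil$ users as follows. Follow $\mu$ until a uniformly random step, take a uniform active action, and continue with $\pi_0$. If the state at that step is in $\cY$, record $(y,a,y')$. Release the histogram of the records with noise $\Lap(4/\eps)$, so that $\lambda\le\eps/4$. These policies were active at the start of the last phase of Stage~1. So this stage costs at most $\poly\cdot K^{0.9-0.49}\le\sqrt K$.

Each pair receives at least $K^{0.88}/\poly$ records. Normalizing the positive parts of the noisy counts gives a transition kernel $\widetilde P$ whose rows have $\ell_1$ error at most $\poly\cdot(K^{-0.44}+K^{0.51-0.88})$. Let $\widetilde\nu^\pi$ be the occupancy under $\widetilde P$. Coupling the trajectories, we have
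\[
\|\widetilde\nu^\pi-\nu^\pi\|_1\le\xi:=K^{-0.3}\qquad\text{for all }\pi.
\]
By \eqref{eq:small} and \eqref{eq:var}, $\ip{\widetilde\nu^\pi}{\sigma^2}\le6$ for all $\pi$. Define $\gap(\pi):=\max_{\pi'}\ip{\widetilde\nu^{\pi'}-\widetilde\nu^\pi}\rho$. The true suboptimality of $\pi$ is at most $\gap(\pi)+2B\xi$ plus the loss \eqref{eq:freeze}. As $KB\xi\le\sqrt K$, it remains to control $\gap$.

\textbf{Stage 3: design.} We use phases of two batches of $n$ users, where $n$ starts at $\lceil K^{0.8}\rceil$ and doubles. Put
\[
\alpha:=\sqrt{D/(\gamma n)},\qquad\Delta:=6000L^2\big(\alpha+D/(\eps n)\big).
\]
We maintain a released vector $\widehat\rho$ that satisfies, at the start of each phase,
\begin{equation}\label{eq:inv}
|\ip{\widetilde\nu^\pi}{\widehat\rho-\rho}|\le\big(\Delta+\gap(\pi)\big)/8\qquad\text{for all }\pi.
\end{equation}
By \eqref{eq:small}, this holds initially with $\widehat\rho=0$. Among the occupancies under $\widetilde P$, let $\chi$ maximize
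\[
\ip\chi{\widehat\rho}+\frac\Delta D\sum_{y,a}\log(\chi(y,a)+\xi)+\frac\Delta d\sum_y\log(\chi(y)+\xi),
\]
where $\chi(y)=\sum_a\chi(y,a)$. We identify $\chi$ with its Markov policy $\chi(a|y)$. Define
\[
\cC(\pi):=\frac1D\sum_{y,a}\frac{\widetilde\nu^\pi(y,a)}{\chi(y,a)+\xi}+\frac1d\sum_y\frac{\widetilde\nu^\pi(y)}{\chi(y)+\xi}.
\]
First-order optimality gives $\Delta\,\cC(\pi)\le2\Delta+\ip{\chi-\widetilde\nu^\pi}{\widehat\rho}$. With \eqref{eq:inv} this becomes $\Delta\,\cC(\pi)+\frac78\gap(\chi)\le\frac94\Delta+\frac98\gap(\pi)$. Therefore
\begin{equation}\label{eq:design}
\gap(\chi)\le3\Delta,\qquad\cC(\pi)\le3\big(1+\gap(\pi)/\Delta\big).
\end{equation}

In both batches a user follows $\chi$ with probability $\gamma$, drawing each action with fresh coins. Otherwise she follows the default policy, which is initially $\pi_0$. If user $k$ follows $\chi$, her record is the vector $X_k$ with entry $\zeta$ at each pair she visits and zero elsewhere. For other users $X_k=0$. For either batch, let
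\[
\bar\rho(y,a):=\frac{\sum_kX_k(y,a)}{\gamma n(\chi(y,a)+\xi)}.
\]
Its bias is at most $2B\xi/(\chi(y,a)+\xi)$, where $2B\xi\le\alpha/D$. Also $\E X_k(y,a)^2\le\gamma(\chi(y,a)+\xi)\sigma^2(y,a)$. Bernstein's inequality and AM--GM now give
\begin{equation}\label{eq:bern}
|\bar\rho(y,a)-\rho(y,a)|\le\alpha\sigma^2(y,a)+\frac{4L\alpha}{D(\chi(y,a)+\xi)}.
\end{equation}

\textbf{Stage 3, first batch: updating $\widehat\rho$.} Let $\eps_1:=\eps/(56\gamma L)$. Release a vector $o$, indexed by the pairs, with density proportional to
\[
\exp\Big(-\eps_1\max_{s}\Big[\sum_k\clip_{[-7L,7L]}\ip s{X_k}-\ip so\Big]\Big),
\]
where $s$ ranges over all sign vectors. One record changes the exponent by at most $7L\eps_1$. So $\lambda\le14L\eps_1=\eps/(4\gamma)\le1$, and Lemma~\ref{lem:hidden}(a) holds.

For accuracy, fix $s$. Then $\ip s{X_k}$ differs by at most $1$ from the final value of a martingale with increments at most $2$. By \eqref{eq:var} and Kolmogorov's inequality, after any stopping time this martingale moves by $4$ with probability at most $1/4$. When it first does so, it has moved by at most $6$. Hence it reaches $6L$ in absolute value with probability at most $4^{-L}$.

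It follows that the probability that some $s$ has $D$ or more clipped users is at most $(2n4^{-L})^D\le e^{-L}$. Outside this event, the maximum above differs from $\|\sum_kX_k-o\|_1$ by at most $HD$, for all $o$. Since $\eps_1HD\le1$, the density of $o-\sum_kX_k$ is at most $e^2$ times that of independent $\Lap(1/\eps_1)$ variables. So every coordinate of the error is at most $L/\eps_1$.

Set $\widehat\rho(y,a):=o(y,a)/(\gamma n(\chi(y,a)+\xi))$. By \eqref{eq:bern} and \eqref{eq:design},
\[
|\ip{\widetilde\nu^\pi}{\widehat\rho-\rho}|\le6\alpha+\Big(4L\alpha+\frac{56L^2D}{\eps n}\Big)\cC(\pi)\le\frac\Delta{100}\big(1+\cC(\pi)\big)\le\frac{\Delta/2+\gap(\pi)}8.
\]
Doubling $n$ at most halves $\Delta$, so \eqref{eq:inv} holds in the next phase.

\textbf{Stage 3, second batch: selecting the default policy.} Put
\[
\Lambda(y):=\frac{\eps n(\chi(y)+\xi)}{20H},\qquad\pen(y,a):=\frac{4L\alpha}{D(\chi(y,a)+\xi)}+\frac{4L}{\Lambda(y)}.
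\]
Process $\cY$ from the last layer to the first. At $y$, let
\[
\widehat Q(y,a):=\bar\rho(y,a)-\pen(y,a)+\widetilde P_{y,a}\widehat V,\qquad Z(y):=\sum\nolimits_ae^{\Lambda(y)\widehat Q(y,a)}.
\]
Release $\widehat V(y):=(\log Z(y)+\Lap(1))/\Lambda(y)$, and release an action $\widehat\pi(y)$ drawn with probabilities $e^{\Lambda(y)\widehat Q(y,a)}/Z(y)$.

For privacy, fix the whole output. Its density is a product over $y$. Let $p(\cdot|y)$ be the Gibbs distribution at $y$ without the user's record; it is determined by the output and the other records. A visit to $(y,a)$ changes one score by at most $\kappa(y,a):=\Lambda(y)/(\gamma n(\chi(y,a)+\xi))$. By Lemma~\ref{lem:gibbs}, the visit contributes at most
\[
\kappa(y,a)\big(\mathbb I\{a=\widehat\pi(y)\}+4p(a|y)\big)
\]
to $\lambda$. There are at most $H$ visits, so $\lambda\le\eps/(2\gamma\xi)\le1$. Next, $\chi(a|y)/(\chi(y,a)+\xi)\le1/(\chi(y)+\xi)$. So for every tree, given the history up to $y$, the mean contribution is at most $\eps/(4\gamma H)$. The user has a record with probability $\gamma$, and Lemma~\ref{lem:hidden}(a) follows.

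For accuracy, we have $\max_a\widehat Q(y,a)-L/\Lambda(y)\le\widehat V(y)\le\widehat Q(y,\widehat\pi(y))+4L/\Lambda(y)$. Let $\pi^\circ$ have gap zero. Unrolling both inequalities under $\widetilde P$ and using \eqref{eq:bern}, we get
\[
\ip{\widetilde\nu^{\pi^\circ}}{\rho-\alpha\sigma^2-2\pen}\le\widehat V(x_1)\le\ip{\widetilde\nu^{\widehat\pi}}{\rho+\alpha\sigma^2}.
\]
Since $\cC(\pi^\circ)\le3$, this yields $\gap(\widehat\pi)=\tO(\alpha+Hd/(\eps n))$. We use $\widehat\pi$ as the default policy of the next phase.

By \eqref{eq:small}, the gaps in the first phase of Stage~3 add up to at most $\sqrt K$. In each later phase their expected sum is
\[
\tO\big(\gamma n\Delta+n\alpha+Hd/\eps\big)=\tO(R+Hd/\eps).
\]
There are $O(L)$ phases, which completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
Here rewards are on their original scale. Let $m:=\lfloor H/2\rfloor-1\ge H/5$. In both constructions the decisions are made at steps $2,\dots,m+1$, and rewards are paid only in the remaining $\lceil H/2\rceil$ steps.

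We use the following result of \citet[Theorem 3]{luu}. In an $A$-armed bandit with $T$ users, each user is a reward vector in $[0,1]^A$. For regret, these vectors are independent with a common mean. Let $T\ge A\ge2$ and $0<\eps\le1$. Put $V=A$ if $\delta=0$, and $V=\sqrt A$ if $0<\delta\le1/(100T)$. Then every $(\eps,\delta)$-JDP learner has worst-case expected regret at least $c_1\Phi(A,T)$, where $c_1>0$ is universal and
\[
\Phi(A,T):=\min\Big\{T,\ \sqrt{AT}+1/\eps+\big(AT\min\{T,V/\eps\}\big)^{1/3}\Big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:low1}]
Rounding rewards at random preserves JDP and the means, so the bandit bound holds for Bernoulli instances. Describe a learner for binary rewards by the probabilities of its action sequences given the observed rewards. The JDP learners then form a compact convex polytope, on which regret is linear. By the minimax theorem, some prior on Bernoulli instances gives every JDP learner Bayes regret at least $c_1\Phi/2$.

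Let $C\ge2$ be a constant with $Te^{-CT/8}\le c_1/4$ for all $T\ge1$. First assume $K\ge2C$, and set
\[
N:=\min\{(S-3)m,\lfloor K/(2C)\rfloor\},\qquad T:=\lfloor K/(CN)\rfloor\ge2,\qquad A':=\min\{A,T\}.
\]
As in \citet{domingues}, the MDP has a waiting state and two absorbing states, good and bad. Choose $N$ \emph{slots}, each a pair of one of the other $S-3$ states and a decision step. The user starts in the waiting state and, whatever the actions, enters one uniformly random slot. Each slot carries an $A'$-armed instance drawn independently from the prior, and any extra actions copy the first arm. The Bernoulli outcome sends the user to the good or the bad state. The good state pays $1$ in each of the last $\lceil H/2\rceil$ steps.

Fix a slot. A JDP agent for this MDP defines a bandit learner as follows. The learner simulates the slot assignments, the other instances and their users. It uses its $T$ real users as the first $T$ visitors to the slot. If there are fewer visitors, it gives the first arm to those left over, and this happens with probability at most $e^{-CT/8}$. Changing one real user changes at most one tree, so the learner is JDP. The expected sum of arm gaps in the slot is thus at least $c_1\Phi(A',T)/2-c_1/4\ge c_1\Phi(A',T)/4$.

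Summing over slots, the regret is $\Omega(HN\Phi(A',T))$. If $T<A$ or $N<(S-3)m$, then $\Phi(A',T)=\Omega(T)$ and the bound is $\Omega(HK)$. Otherwise $N=\Theta(d)$ and $T=\Theta(K/d)$, and $N\Phi(A,T)=\Omega(\Psi_V)$ by \eqref{eq:psi}. Finally, if $K<2C$, use one slot in which a single random action leads to the good state. The first episode alone then costs $\Omega(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Let $j:=\lceil\max\{e^4m/A,\log(2K)\}\rceil$. If $j>m/12$, then $\min\{A,H/\log(2K)\}=O(1)$ and Theorem~\ref{thm:low1} suffices. So assume $j\le m/12$, and put
\[
p:=\frac1{2m},\qquad S':=\min\{S-1,K\},\qquad K':=\min\Big\{K,\Big\lfloor\frac{S'm^2}{8\eps j}\Big\rfloor\Big\}\ge S'.
\]
We show that the first $K'$ episodes have regret at least $HK'/32$, which implies the theorem.

\textbf{The instance.} There are $S'$ live states and an absorbing dead state. At each decision step, a living user is at an independent uniform live state. Each of these $S'm$ state-step pairs $x$ has an independent, uniformly random safe action $\vartheta(x)$. The safe action never kills, and any other action kills with probability $p$. Survivors earn $1$ in each of the last $\lceil H/2\rceil$ steps. A user's tree is generated by drawing her live states and her death coins in advance. Call this interaction \emph{world 1}.

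Give user $k$ extra independent $\mathrm{Bernoulli}(p)$ coins $c_{k,1},\dots,c_{k,j}$. Let $I$ be the set of users with at least one extra coin equal to $1$, so that $\E|I|\le K'jp$.

We define sets $G_k$ of \emph{revealed} states, starting from $G_0=\emptyset$. An action of user $k$ is \emph{fresh} if it is the safe action at a live decision state outside $G_{k-1}$. If $k\notin I$ and she takes more than $j$ fresh actions, add their states to $G_{k-1}$ to form $G_k$. Otherwise $G_k=G_{k-1}$. Let $G:=G_{K'}$.

In \emph{world 2}, the tree of each user $k\in I$ is altered: she also dies after her $i$-th fresh action whenever $c_{k,i}=1$. The sets $G_k$ are defined by the same rule.

\textbf{Comparing the worlds.} Fix $\vartheta$, the original trees and all extra coins. Let $o$ be a sequence of actions for the users outside $I$. The set $G_{k-1}$, and hence the altered tree of user $k$, is determined by the part of $o$ before episode $k$. So the probability of $o$ in world 2 equals its probability under one fixed sequence of trees, which differs from the original only on $I$. Changing these trees one at a time, JDP gives $\PP_1(o)\le e^{\eps|I|}\PP_2(o)$. Since $G$ is a function of $o$, averaging yields
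\begin{equation}\label{eq:worlds}
\E_1e^{|G|-\eps|I|}\le\E_2e^{|G|}.
\end{equation}

\textbf{Little is revealed in world 2.} Given $\vartheta$ and the observed history, an action kills with probability $p$ if it is unsafe or is one of the user's first $j$ fresh actions. Otherwise it does not kill. A user in $I$ never takes more than $j$ fresh actions. So states are revealed exactly when a user takes more than $j$ of them.

Let $F_k$ be the set of steps at which user $k$ reveals a state. It is empty or has more than $j$ elements. Fix a value $F=(F_k)_k$. From $F$ and a transcript one can read off the revealed states and their safe actions. At an unrevealed state the death probability is $p$, except at the steps of $F_k$ after its first $j$, where it is $0$. These rules define a law $\PP^F$ on transcripts that does not involve $\vartheta$. (If a state is listed twice, use its first listing.)

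Whenever $\vartheta$ and a transcript produce $F$, the probability of that transcript given $\vartheta$ equals its probability under $\PP^F$. For a fixed transcript, producing $F$ prescribes $\vartheta$ at $\sum_k|F_k|$ distinct states. Hence $\PP_2(F)\le A^{-\sum_k|F_k|}$. Using $\binom mi\le(em/i)^i$ and the choice of $j$,
\[
\E_2e^{|G|}\le\Big(1+\sum_{i>j}\binom mi\Big(\frac eA\Big)^i\Big)^{K'}\le\Big(1+\sum_{i>j}e^{-2i}\Big)^{K'}\le2.
\]
By \eqref{eq:worlds}, Jensen's inequality and $m\ge12$, we obtain $\E_1|G|\le\eps K'jp+\log2\le S'm/8$.

\textbf{Regret in world 1.} We count safe actions at live decision states. Users in $I$ take at most $m\E|I|\le K'j/2$ of them in expectation. For a user $k\notin I$, the count is at most $j$, plus the number of states she reveals, plus her number of visits to $G_{k-1}$. Her live states are drawn independently of $G_{k-1}$, so the last number has mean at most $\E_1|G|/S'$. The expected total is therefore at most
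\[
\tfrac32K'j+(1+K'/S')\,\E_1|G|\le\tfrac38K'm.
\]
A user is alive at each decision step with probability at least $1-mp=1/2$. So living users take at least $K'm/8$ unsafe actions in expectation, and these cause at least $K'/16$ deaths. The optimal policy causes none, and each death costs at least $H/2$. The regret, averaged over $\vartheta$, is at least $HK'/32$.
\end{proof}

\end{document}
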